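\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Sim}{sim}

\begin{document}
\title{The Exact Space--Time Trade-off for Data-Independent Hashing under the $\Gamma$-Distance with Small $\Gamma$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Data-Independent Hashing under the $\Gamma$-Distance}
\institute{}
\maketitle

\begin{abstract}
The mmLSH index compares two sets of feature vectors by their $\Gamma$-distance, which is the $\Gamma$-quantile of their pairwise distances. Its analysis gives no bound on the query time. We determine how fast a data-independent bucket index for this distance can be, for $S$ objects in dimension $\omega(\log S)$. The answer may relax the radius by a factor $c$ and the quantile from $\Gamma$ to $(1-\eps)\Gamma$, where $c,\eps,\Gamma$ are constants. For $\Gamma\le\min\{\eps,1-\eps\}/14$ we prove matching upper and lower bounds along the whole space--time trade-off. In particular, the optimal exponent for query time $S^{\rho+o(1)}$ and space $S^{1+\rho+o(1)}$ is the root in $(0,1)$ of
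\[(1-\rho)\bigl(1+(1-2\eps)\rho\bigr)=\eps\,(c-1/c)^2\rho .\]
For all $\Gamma,\eps<1/2$ we determine $1/\rho-1$ up to an absolute constant factor, and find a change of regime at $\Gamma=\eps$. If $\Gamma<1$ and the quantile may not be relaxed, every such index of polynomial size has query cost $S^{1-o(1)}$, however large the constant $c$ is.
\end{abstract}

\section{Introduction}
An image or a sound is often described by many feature vectors, so multimedia retrieval is a nearest neighbor problem among point sets. For single Euclidean points, the power of Locality Sensitive Hashing (LSH) is known exactly: with approximation ratio $c$, the best data-independent exponent is $1/c^2$ \cite{AI,OWZ}. Jafari, Nagarkar and Monta\~no \cite{JNM} asked for guarantees on whole objects. They introduced the $\Gamma$-distance and the index mmLSH, which makes an object a candidate once a $(1-\eps)\Gamma$ fraction of its feature pairs with the query appear to be close.

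\smallskip\noindent\textbf{Motivation: What Replaces $1/c^2$?}
The analysis in \cite{JNM} concerns accuracy only. The index hashes each feature separately, so one feature shared by all objects makes it visit the whole database. A better index could hash objects as a whole, treat queries and data differently, and use more space. We ask how much these freedoms can gain. The answer is governed by the \emph{slack} $\eps$, which plays only a technical role in \cite{JNM}.

\smallskip\noindent\textbf{Contributions.}
Throughout, $\Gamma,\eps\in(0,1)$ and $c>1$ are constants and $\kappa=(c-1/c)^2$. The upper bounds are data structures that work in every dimension and for objects of every size. The lower bounds hold for data-independent bucket indexes (Definition~\ref{def:index}) in dimension $\omega(\log S)$, and use no complexity assumption.
\begin{itemize}
\item We give an index with an explicit space--time trade-off. Its query time can be sublinear in $S$ even with near-linear space (Theorem~\ref{th:upper}).
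\item We prove that the entire trade-off is optimal if $\Gamma\le\min\{\eps,1-\eps\}/14$, and also if $\eps=j/k$ and $\Gamma\le1/k$ is rational (Theorem~\ref{th:lower}). For the value $\eps=0.2$ used in \cite{JNM}, rational $\Gamma\le0.2$ and $c=2$, the optimal balanced exponent is $\rho^*\approx0.764$. For points it is $0.25$.
\item For $\Gamma,\eps<1/2$ we show that $1/\rho^*-1=\Theta(\kappa\max\{\eps,\sqrt{\eps\Gamma}\})$, with the exact leading constant as $\Gamma,\eps\to0$ (Theorem~\ref{th:all}).
\item Without slack, polynomial space forces query cost $S^{1-o(1)}$ (Theorem~\ref{th:zero}).
\end{itemize}

\section{Related Work}
LSH is due to Indyk and Motwani \cite{IM}. Filters \cite{BDGL} with different query and update thresholds \cite{Laa,Chr,ALRW} give data-independent structures for points with query exponent $\rho_q$ and space exponent $1+\rho_u$ whenever $(c^2+1)\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}\ge2c$. Our trade-off becomes this curve if one formally sets $\eps=1$. We take from these papers the two-threshold Gaussian filter, its combination with random Fourier features \cite{RR,Chr}, and evaluation by tensoring. Our object summaries are a standard use of kernel coresets \cite{CWS}.

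\smallskip\noindent\textbf{Lower Bounds for Hashing.}
Our model is a worst-case version of the list-of-points model of \cite{ALRW}. Comparing collision probabilities at two noise levels is the idea of O'Donnell, Wu and Zhou \cite{OWZ}. Related bounds for filters and asymmetric hashing appear in \cite{Chr,ALRW,AK,ACPS}. A bound for single points cannot exceed $1/c^2$, so it cannot show the effect of $\eps$. We need to vary many noise levels at once, some upwards and some downwards. For this we adapt the computation behind the Benamou--Brenier formula for entropic transport \cite{CGP,GLR}. Conforti and Tamanini \cite{CT} used that formula to study how the transport cost depends on a single noise parameter.

\smallskip\noindent\textbf{Search among Point Sets.}
There are data structures for product metrics \cite{Ind}, for search that ignores a few coordinates \cite{HM}, for set queries against single points \cite{KT}, and for Chamfer-type similarities \cite{DES,MUV}. For Chamfer similarity there are also lower bounds on the dimension of single-vector embeddings \cite{Jay}. None of these treats a quantile of all pairwise distances. We know of no published tight bound for the $\Gamma$-distance.

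\section{Key Concepts and Problem Specification}
An \emph{object} is a finite nonempty multiset of points in $\mathbb R^d$. As in \cite{JNM}, $\Sim(Q,X,R)$ is the fraction of pairs $(q,x)\in Q\times X$ with $\|q-x\|\le R$. The \emph{$\Gamma$-distance} is the least $R$ with $\Sim(Q,X,R)\ge\Gamma$. We consider one search radius, scaled to $1$.

\begin{definition}[Near Object Problem]
An object $X$ is \emph{near} to $Q$ if $\Sim(Q,X,1)\ge\Gamma$, and \emph{far} from $Q$ if $\Sim(Q,X,c)\le(1-\eps)\Gamma$. We must store $S$ objects so that, whenever one of them is near to a query $Q$, we return with probability at least $1/2$ an object that is not far from $Q$.
\end{definition}

Theorem~1 of \cite{JNM} is stated without slack, but mmLSH does need it. Take $\Gamma=1/2$, $\eps=0.2$, $d=1$ and many large objects. Put all points of $Q$ at $0$ and all points of one object at $r$. Give every other object $45\%$ of its points at $0$ and the rest at $r^2$. These other objects become candidates in the first level and trigger the stopping rule $\mathcal T1$. For large $r$ the true nearest object is then unlikely to be a candidate, so the answer is off by a factor $r$.

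\begin{definition}[Bucket Index]\label{def:index}
A \emph{$(T,M)$-index} is a random pair of maps $A,B$ from objects to finite subsets of $\mathbb N$, jointly measurable in the seed and the object, such that for all $Q$ and $X$:
\begin{enumerate}
\item[(I1)] $\E|A(Q)|\le T$ and $\E|B(X)|\le M$;
\item[(I2)] if $X$ is near to $Q$, then $\Pr[A(Q)\cap B(X)\ne\emptyset]\ge1/2$;
\item[(I3)] if $X$ is far from $Q$, then $\E|A(Q)\cap B(X)|\le T/S$.
\end{enumerate}
\end{definition}

The object $X$ is stored in the buckets $B(X)$, and the query reads the buckets $A(Q)$. Thus $SM$ bounds the expected size. The parameter $T$ bounds the expected number of buckets read and the expected number of far entries in them. The maps are arbitrary, but they are chosen without seeing the database. Multi-probe LSH, asymmetric filters, and the tables read in one complete level of mmLSH all have this form.

A pair $\rho_q,\rho_u\ge0$ is \emph{achievable} if there are indexes with $T\le S^{\rho_q+o(1)}$ and $M\le S^{\rho_u+o(1)}$, uniformly in $d$. The \emph{balanced exponent} $\rho^*$ is the infimum of all $\rho$ for which $(\rho,\rho)$ is achievable.

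\section{The Optimal Trade-off}
\subsection{Key Definitions}
\begin{definition}[Trade-off Function]
For $a,b,x,y\ge0$ let
\begin{align*}
G_c(a,b)&=\Bigl(\frac{c+1/c}{2}\,a+\frac{c-1/c}{2}\,b\Bigr)^2,\\
\Phi_{\eps,c}(x,y)&=\max\bigl\{\eps\,G_c(a,b)-a^2:\ a^2\le\min\{x,y\},\ a^2+b^2\le x+y\bigr\}.
\end{align*}
\end{definition}
The function $\Phi$ is continuous and nondecreasing in $\eps,c,x,y$, and homogeneous of degree one in $(x,y)$. The maximum is attained with $a^2+b^2=x+y$, and then $x,y\in[a^2,b^2]$. Our trade-off is
\begin{equation}\label{eq:trade}
\rho_q+\Phi_{\eps,c}(\rho_q,\rho_u)\ge1 .
\end{equation}
For $\rho_u=0$ it reads $\rho_q\ge4/(4+\eps\kappa)$. For $\rho_q=0$ it reads $\rho_u\ge4/(\eps\kappa)$.

For $\rho_q=\rho_u=\rho$ it reads $\rho\ge1/\lambda$, where $\lambda=\lambda(\eps,c)=1+\Phi_{\eps,c}(1,1)$. Substituting $a=u-v$ and $b=u+v$ shows that $\lambda$ is the maximum of $\eps c^2u^2+2(1-\eps)uv+\eps c^{-2}v^2$ over $u^2+v^2=1$ and $u\ge v\ge0$. The last restriction does not change the maximum. So $\lambda$ is the top eigenvalue of this quadratic form, and its characteristic equation is
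\begin{equation}\label{eq:char}
(\lambda-1)(\lambda+1-2\eps)=\eps\kappa\lambda .
\end{equation}
This is the equation in the abstract. Taking $a=0$ gives $\lambda-1\ge\eps\kappa/2$. From \eqref{eq:char} we then get
\begin{equation}\label{eq:lambda}
\lambda-1\le\eps\kappa\ \text{ for }\eps\le\tfrac12,\qquad
\lambda-1\sim\eps\kappa/2\ \text{ as }\eps\to0 .
\end{equation}

\subsection{Design of the Index}\label{sec:design}
The index shrinks each object to constant size, guesses which feature pairs are close, and tests the guess with random filters. Fix a small $\theta>0$ with $2\theta<\eps\Gamma$ and $\hat c=(c-\theta)/(1+2\theta)>1$.

\smallskip\noindent\textbf{Summaries.}
We replace each object $X$ by a list $\hat X=(\hat x_1,\dots,\hat x_L)$ of constant length (Lemma~\ref{lem:summary}), so that for all $Q$ and $X$
\begin{equation}\label{eq:summary}
\begin{aligned}
\Sim(\hat Q,\hat X,1+\theta)&\ge\Sim(Q,X,1)-\theta,\\
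\Sim(\hat Q,\hat X,c-\theta)&\le\Sim(Q,X,c)+\theta .
\end{aligned}
\end{equation}
The query \emph{accepts} $X$ if $\Sim(\hat Q,\hat X,c-\theta)>(1-\eps)\Gamma+\theta$, and \emph{rejects} it otherwise. Near objects are accepted and far objects are rejected.

\smallskip\noindent\textbf{Templates.}
A \emph{template} is a bipartite graph $E\subseteq[L]\times[L]$ with at least $(\Gamma-\theta)L^2$ edges. Its left vertices stand for the points of $\hat Q$ and its right vertices for those of $\hat X$. An edge $(i,j)$ is \emph{short} if $\|\hat q_i-\hat x_j\|\le1+\theta$, and \emph{long} if $\|\hat q_i-\hat x_j\|>c-\theta$. The pair $(Q,X)$ \emph{fits} $E$ if all edges of $E$ are short.

Every near pair fits some template. For a rejected pair, at most $((1-\eps)\Gamma+\theta)L^2$ edges are not long. Every template then has at least $(\eps\Gamma-2\theta)L^2$ long edges, and they form at least a fraction $\hat\eps=(\eps\Gamma-2\theta)/(\Gamma-\theta)$ of its edges.

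\smallskip\noindent\textbf{Filters.}
Let $0\le a\le b$ with $b>0$, and let $K>a^2+b^2$ be a large constant. Put
\[\alpha=\sqrt{K-a^2},\quad\beta=\sqrt{K-b^2},\quad
\phi=\arcsin\tfrac a{\sqrt K}+\arcsin\tfrac b{\sqrt K},\quad r=\cos\phi\in(0,1).\]
A filter of \emph{scale} $\Lambda$ draws $n=\lceil\Lambda^2\rceil$ vectors $w_j\sim N\bigl(0,\frac{2\ln(1/r)}{(1+2\theta)^2}I_d\bigr)$ and standard normal variables $\xi_j,\xi_j'$, all independent. Let
\[Z(x)=n^{-1/2}\sum_{j=1}^n\bigl(\xi_j\cos\langle w_j,x\rangle+\xi'_j\sin\langle w_j,x\rangle\bigr).\]
The filter has a \emph{narrow} set $\mathcal N=\{Z\ge\alpha\sqrt{2\Lambda}\}$ and a \emph{wide} set $\mathcal W=\{Z\ge\beta\sqrt{2\Lambda}\}$.

\smallskip\noindent\textbf{Tests.}
A \emph{test} for $E$ uses independent filters to impose conditions on the points of $\hat Q$ and of $\hat X$. An object \emph{passes} if it meets all conditions on its own side. We use two kinds of test.
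\begin{itemize}
\item The \emph{edge test} has a parameter $\pi\in[0,1]$ and two filters for each $(i,j)\in E$. The first has scale $\pi\Lambda/|E|$ and requires $\hat q_i\in\mathcal N$ and $\hat x_j\in\mathcal W$. The second has scale $(1-\pi)\Lambda/|E|$ and requires $\hat q_i\in\mathcal W$ and $\hat x_j\in\mathcal N$. Filters of scale zero are omitted.
\item The \emph{star test} has $a=0$ and one filter of scale $\Lambda/(2L)$ for each non-isolated vertex of $E$. It requires that vertex to lie in $\mathcal N$ and all its neighbors to lie in $\mathcal W$.
\end{itemize}
Define $K_E\le K$ so that $K_E\Lambda$ is $K$ times the sum of the scales in the test.

\smallskip\noindent\textbf{Buckets.}
Let $h=\lceil\sqrt{\ln S}\rceil$ and $\Lambda=(\ln S)/h$. For each template we draw $h$ groups of $\lceil e^{\Lambda(K_E+\theta)}\rceil$ independent tests. A bucket consists of a template and one test from each of its groups. An object belongs to the bucket if it passes these $h$ tests. The query reads its buckets and returns the first object that it accepts.

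\subsection{Theoretical Analysis}
\subsubsection{Guarantees of the Index.}
We count real arithmetic, elementary functions and Gaussian sampling at unit cost.

\begin{theorem}\label{th:upper}
Let $\Gamma,\eps\in(0,1)$ and $c>1$. Every pair $\rho_q,\rho_u\ge0$ satisfying \eqref{eq:trade} is achievable. So is $\rho_q=\rho_u=1/(1+\sqrt{\eps\Gamma}\,\kappa/2)$. In both cases the near object problem can be solved with expected space $dS^{1+\rho_u+o(1)}$ and expected query time $dS^{o(1)}(|Q|^2+S^{\rho_q})$.
\end{theorem}

The proof uses one lemma on summaries and one on filters.

\begin{lemma}\label{lem:summary}
There are summaries satisfying \eqref{eq:summary} whose length $L$ depends only on $c$ and $\theta$. The summary of $X$ can be computed in time $O_{c,\theta}(d|X|^2)$.
\end{lemma}
\begin{proof}
Take continuous functions on $[0,\infty)$ with $1_{[0,1]}\le\varphi_1\le1_{[0,1+\theta]}$ and $1_{[0,c-\theta]}\le\varphi_2\le1_{[0,c]}$. It suffices to preserve the mean of each $\varphi_i(\|q-x\|)$ within $\theta$. By the Weierstrass theorem in the variable $e^{-s^2}$, each $\varphi_i(s)$ is uniformly within $\theta/4$ of a sum $\sum_{j=0}^m\gamma_{ij}e^{-js^2}$.

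Gaussian kernels are positive definite, so $e^{-j\|q-x\|^2}=\langle\psi_j(q),\psi_j(x)\rangle$ for maps $\psi_j$ into the unit sphere of a Hilbert space. Let $\psi_j(X)$ be the mean of $\psi_j$ over $X$. If $\hat X$ consists of $L$ independent samples from $X$, then
\[\E\sum_j\|\psi_j(\hat X)-\psi_j(X)\|^2\le(m+1)/L .\]
The method of conditional expectations finds a list meeting this bound from the pairwise kernel values in $X$. Replacing both objects by such lists changes each $\langle\psi_j(Q),\psi_j(X)\rangle$ by at most $2\sqrt{(m+1)/L}$. Choose $L$ so that this quantity times $\sum_j|\gamma_{ij}|$ is at most $\theta/2$ for $i=1,2$. \qed
\end{proof}

\begin{lemma}\label{lem:filter}
For $K$ large enough, the following hold as $\Lambda\to\infty$, uniformly in $d$ and in the points.
\begin{enumerate}
\item[(F1)] $\Pr[x\in\mathcal N]=e^{-\Lambda(K-a^2+o(1))}$ and $\Pr[y\in\mathcal W]=e^{-\Lambda(K-b^2+o(1))}$.
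\item[(F2)] If $\|x-y\|\le1+\theta$, then $\Pr[x\in\mathcal N,\,y\in\mathcal W]\ge e^{-\Lambda(K+o(1))}$.
\item[(F3)] If $\|x-y\|>c-\theta$, then $\Pr[x\in\mathcal N,\,y\in\mathcal W]\le e^{-\Lambda(K-a^2+G_{\hat c}(a,b)-\theta-o(1))}$.
\item[(F4)] If $a=0$ and $y_1,\dots,y_L$ are within $1+\theta$ of $x$, then $\Pr[x\in\mathcal N,\ y_1,\dots,y_L\in\mathcal W]\ge e^{-\Lambda(K+o(1))}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given the $w_j$, the process $Z$ is centered Gaussian with variance one. This gives (F1). The conditional correlation of $Z(x)$ and $Z(y)$ is $\frac1n\sum_j\cos\langle w_j,x-y\rangle$, whose mean is $r^{\|x-y\|^2/(1+2\theta)^2}$. By Hoeffding's inequality, any fixed deviation from this mean has probability $e^{-\Omega(\Lambda^2)}$, which is negligible.

At a fixed correlation $\tau\in(-1,1)$, the event $\{x\in\mathcal N,\,y\in\mathcal W\}$ has probability $e^{-\Lambda(I(\tau)+o(1))}$, where
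\[I(\tau)=\min_{z\ge\alpha,\ z'\ge\beta}\Bigl(z^2+\frac{(z'-\tau z)^2}{1-\tau^2}\Bigr)
=\alpha^2+\frac{\max\{\beta-\tau\alpha,0\}^2}{1-\tau^2}.\]
The second equality uses $\alpha\ge\beta>0$. The probability is nondecreasing in $\tau$ by Slepian's inequality, and $I$ is continuous. So (F2) and (F3) follow once we evaluate $I$ at $r$ and at $r'=r^{\hat c^2}$.

The subtraction formula for the cosine gives $\beta=r\alpha+a\sin\phi$. Hence $I(r)=\alpha^2+a^2=K$, which proves (F2). As $K\to\infty$ we have $\phi\to0$, $\alpha\phi\to a+b$, $r-r'\sim(\hat c^2-1)\phi^2/2$ and $\sqrt{1-r'^2}\sim\hat c\phi$. Therefore
\[\frac{\beta-r'\alpha}{\sqrt{1-r'^2}}=\frac{a\sin\phi+\alpha(r-r')}{\sqrt{1-r'^2}}
\longrightarrow\frac{a+(\hat c^2-1)(a+b)/2}{\hat c}=\sqrt{G_{\hat c}(a,b)} .\]
This proves (F3) for large $K$.

For (F4), note that now $\beta=r\alpha$, and that the event $x\in\mathcal N$ is independent of the $w_j$. With probability $1-o(1)$, all $L$ correlations exceed a constant $r''>r$. Given such $w_j$ and a value $Z(x)\ge\alpha\sqrt{2\Lambda}$, each $Z(y_i)$ has variance at most one and mean at least $r''\alpha\sqrt{2\Lambda}$. This mean exceeds $\beta\sqrt{2\Lambda}$ by $\Omega(\sqrt\Lambda)$. So all $y_i$ lie in $\mathcal W$ with conditional probability $1-o(1)$. \qed
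\end{proof}

\begin{proof}[of Theorem~\ref{th:upper}]
We show that, for a suitable $z$, the test for every template has the following properties.
\begin{enumerate}
\item[$\mathcal P1$)] A query passes with probability at most $e^{-\Lambda(K_E-\rho_q-o(1))}$, and a data object with probability at most $e^{-\Lambda(K_E-\rho_u-o(1))}$.
\item[$\mathcal P2$)] If $(Q,X)$ fits $E$, both pass with probability at least $e^{-\Lambda(K_E+o(1))}$.
\item[$\mathcal P3$)] If $Q$ rejects $X$, both pass with probability at most $e^{-\Lambda(K_E+z-o(1))}$.
\end{enumerate}

For \eqref{eq:trade} we use the edge test. Let $(a,b)$ attain $\Phi_{\eps,c}(\rho_q,\rho_u)$ with $a^2+b^2=\rho_q+\rho_u$. Choose $\pi$ with $\rho_q=\pi a^2+(1-\pi)b^2$, so that $\rho_u=\pi b^2+(1-\pi)a^2$. Then (F1) gives $\mathcal P1$ and (F2) gives $\mathcal P2$. For $\mathcal P3$, apply (F3) to the long edges. On the other edges, bound the joint probability by that of the narrow set alone. This gives $z=\hat\eps\,G_{\hat c}(a,b)-a^2-\theta$. As $\theta\to0$, we have $z\to\Phi_{\eps,c}(\rho_q,\rho_u)\ge1-\rho_q$.

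For $\rho_q=\rho_u=\rho=1/(1+\sqrt{\eps\Gamma}\kappa/2)$ we use the star test with $b^2=2\rho$. Each side is wide in at most $L$ filters, so (F1) gives $\mathcal P1$. Property $\mathcal P2$ follows from (F4). A bipartite graph with $m$ edges has at least $2\sqrt m$ non-isolated vertices. Hence, for a rejected pair, at least $2L\sqrt{\eps\Gamma-2\theta}$ stars contain a long edge. Apply (F3) to these stars and (F1) to the centers of the others. This gives $\mathcal P3$ with $z=\sqrt{\eps\Gamma-2\theta}\,G_{\hat c}(0,b)-\theta$. As $\theta\to0$, we have $z\to\sqrt{\eps\Gamma}\kappa\rho/2=1-\rho$.

There are at most $2^{L^2}$ templates, and the groups are independent. So $\mathcal P1$ gives $\E|A(Q)|\le S^{\rho_q+\theta+o(1)}$ and $\E|B(X)|\le S^{\rho_u+\theta+o(1)}$. By $\mathcal P3$, a rejected object shares at most $S^{-z+\theta+o(1)}$ buckets with $Q$ in expectation. By $\mathcal P2$, a near pair shares no bucket with probability at most $h\exp(-e^{\Lambda(\theta-o(1))})=o(1)$.

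The total number of tests is $S^{o(1)}$. An object can therefore evaluate all of them and list its buckets as one Cartesian product per template. We store the summaries, the tests and a dictionary of the nonempty buckets. Checking an entry takes time $O(dL^2)$. Letting $\theta\to0$ slowly enough as $S\to\infty$ gives the stated bounds. \qed
\end{proof}

Unequal thresholds matter even in the balanced case. With $a=b$, the edge test gives only the exponent $1/(\eps c^2)$, which is useless when $\eps c^2\le1$.

\subsubsection{The Matching Lower Bound.}
We next show that \eqref{eq:trade} cannot be improved when $\Gamma$ is small.

\begin{theorem}\label{th:lower}
Let $\Gamma,\eps\in(0,1)$ and $c>1$. Suppose that $\Gamma\le\min\{\eps,1-\eps\}/14$, or that $\eps=j/k$ for positive integers $j,k$ and $\Gamma\le1/k$ is rational. If there are indexes in dimension $d=\omega(\log S)$ with $T\le S^{\rho_q+o(1)}$ and $M\le S^{\rho_u+o(1)}$, then \eqref{eq:trade} holds.
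\end{theorem}

The hard objects consist of several well separated blocks. A near object is a noisy copy of the query in every block. In a far object, a few blocks receive more noise. The other blocks may receive any noise, and we choose the amount that is worst for the index. The first lemma controls all these choices at once.

Let $\mathbb T=(\mathbb R/N\mathbb Z)^{kD}$ carry the uniform probability measure, and split its coordinates into $k$ blocks of size $D$. Write $\nabla_i$ and $\Delta_i$ for the gradient and Laplacian in block $i$. For $t\in[0,\infty)^k$ let $P_t=\exp(\sum_it_i\Delta_i)$. This operator averages over Gaussian noise of variance $2t_i$ in each coordinate of block $i$. Let $\one=(1,\dots,1)$.

\begin{lemma}\label{lem:heat}
Let $\Omega$ be a $\sigma$-finite measure space, and let $f,g:\Omega\times\mathbb T\to[0,1]$ be integrable. Put $F(t)=\int f\,P_tg$ and assume $F(\one)>0$. Let $x=\ln\bigl(\int f/F(\one)\bigr)$ and $y=\ln\bigl(\int g/F(\one)\bigr)$. Then there are $u,v\in[0,\infty)^k$ such that
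\begin{gather}
\ln\frac{F(\one)}{F(t)}\le\sum_{i=1}^k\Bigl[(t_i-1)u_i^2+\Bigl(\frac1{t_i}-1\Bigr)v_i^2\Bigr]\quad\text{for all }t\in(0,\infty)^k,\label{eq:heat1}\\
\|u-v\|^2\le\min\{x,y\},\qquad\|u-v\|^2+\|u+v\|^2\le x+y.\label{eq:heat2}
\end{gather}
\end{lemma}
\begin{proof}
Assume first that $\Omega$ has finite measure, that $f$ and $g$ are bounded away from zero, and that their derivatives of each order along $\mathbb T$ are bounded. For $s\in[0,1]$ put
\begin{gather*}
f_s=P_{s\one}f,\qquad g_s=P_{(1-s)\one}g,\qquad\mu_s=f_sg_s/F(\one),\\
U=\tfrac12\nabla\ln(f_sg_s),\qquad V=\tfrac12\nabla\ln(g_s/f_s).
\end{gather*}
Each $\mu_s$ is a probability density, because $P_t$ is self-adjoint. We have $\nabla\mu_s=2\mu_sU$ and
\[\partial_s\mu_s=(g_s\Delta f_s-f_s\Delta g_s)/F(\one)=-2\nabla\cdot(\mu_sV).\]
Write $U_i,V_i$ for the components in block $i$, and define
\[u_i^2=\int_0^1\!\!\int\mu_s|U_i|^2\,ds,\quad v_i^2=\int_0^1\!\!\int\mu_s|V_i|^2\,ds,\quad w_i=\int_0^1\!\!\int\mu_s\,U_i\cdot V_i\,ds .\]

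Fix $t$ and let $H_s=\ln P_{(1-s)t}\,g$. Then $\partial_sH_s=-\sum_it_i(\Delta_iH_s+|\nabla_iH_s|^2)$. Integrating by parts and completing the square gives
\begin{align*}
\frac d{ds}\int\mu_sH_s&=\sum_i\int\mu_s\bigl[2(t_iU_i+V_i)\cdot\nabla_iH_s-t_i|\nabla_iH_s|^2\bigr]\\
&\le\sum_i\int\mu_s\frac{|t_iU_i+V_i|^2}{t_i}.
\end{align*}
Equality holds for $t=\one$, since then $\nabla H_s=U+V$. Integration over $s$ yields
\begin{equation}\label{eq:action}
\int\mu_1\ln g-\int\mu_0\ln P_tg\le\sum_i\bigl(t_iu_i^2+v_i^2/t_i+2w_i\bigr),
\end{equation}
again with equality for $t=\one$. Subtract the case $t=\one$ from \eqref{eq:action}. This bounds $\int\mu_0\ln(P_\one g/P_tg)$ by the right side of \eqref{eq:heat1}. Since $F(t)/F(\one)=\int\mu_0\,P_tg/P_\one g$, Jensen's inequality gives \eqref{eq:heat1}.

Next use the equality in \eqref{eq:action}, the bound $g\le1$, and Jensen's inequality:
\[\sum_i(u_i^2+v_i^2+2w_i)\le\int\mu_0\ln\frac1{P_\one g}\le\ln\int\frac{\mu_0}{P_\one g}=x .\]
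Exchanging $f$ and $g$ replaces $s$ by $1-s$ and $V$ by $-V$. Hence also $\sum_i(u_i^2+v_i^2-2w_i)\le y$. By Cauchy--Schwarz, $|w_i|\le u_iv_i$, so each of these two sums is at least $\|u-v\|^2$. Their total is $\|u-v\|^2+\|u+v\|^2$. This proves \eqref{eq:heat2}.

In general, exhaust $\Omega$ by sets $\Omega_n$ of finite measure, and take $\zeta_n\downarrow0$ with $\zeta_n|\Omega_n|\to0$. Apply the smooth case on $\Omega_n$ to $\zeta_n+(1-\zeta_n)P_{\zeta_n\one}f$ and to the same modification of $g$. Extended by zero, these functions converge to $f$ and $g$ in $L^1$. So $x$, $y$ and every $F(t)$ converge. The vectors $u,v$ stay bounded by \eqref{eq:heat2}, and any limit point has the required properties. \qed
\end{proof}

The sizes of the blocks are described by the following notion.

\begin{definition}[Pattern]
A \emph{pattern of rate $\eta$} consists of positive rationals $p_i,p_i'$ for $i\in[k]$, and a random set $J\subseteq[k]$ with $\Pr[i\in J]\le\eta$ for all $i$, such that always
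\[\sum_ip_i\le1,\qquad\sum_ip_i'\le1,\qquad\sum_ip_ip_i'\ge\Gamma,\qquad\sum_{i\notin J}p_ip_i'\le(1-\eps)\Gamma .\]
We call $p_ip_i'$ the \emph{weight} of block $i$.
\end{definition}

\begin{lemma}\label{lem:main}
Suppose there is a pattern of rate $\eta$ with $k$ blocks. Let $\theta\in(0,1)$, $\tilde c=c\sqrt{(1+\theta)/(1-\theta)}$, $S\ge2$ and $d\ge1+8\theta^{-2}\ln(2kS)$. Then every $(T,M)$-index satisfies
\[\ln S\le\ln(8T)+\Phi_{\eta,\tilde c}\bigl(\ln(4T),\ln(4M)\bigr).\]
\end{lemma}
\begin{proof}
Let $D=d-1$ and $\ell=\sqrt{2D(1+\theta)}$. Represent $z\in\mathbb T$ by blocks $z_i\in[0,N)^D$. The object $Q(z)$ has a fraction $p_i$ of its points at $(z_i/\ell,\,2ci)$ for each $i$, and the rest at $(0,-2c)$. The object $X(z)$ has a fraction $p_i'$ of its points at $(z_i/\ell,\,2ci)$, and the rest at $(0,0)$. Only points of the same block can be within distance $c$. So for $R\le c$,
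\[\Sim(Q(z),X(z'),R)=\sum_{i:\ \|z_i-z_i'\|\le R\ell}p_ip_i' .\]

Let $\Omega$ consist of the pairs (seed, bucket), with the product of the seed distribution and counting measure. Let $f$ indicate that the bucket lies in $A(Q(z))$, and let $g$ indicate that it lies in $B(X(z))$. Then $\int f\le T$, $\int g\le M$ and
\[F(t)=\E\,|A(Q(z))\cap B(X(z'))|,\]
where $z$ is uniform and $z'$ is obtained from it by adding the noise of $P_t$.

Choose $N$ so large that, for every $t$, with probability at least $1-1/(2S)$ no block with $t_i\le\tilde c^2$ wraps around the torus. The squared norm of the noise in block $i$ is distributed as $2t_i\chi^2_D$. Each of the events $\chi_D^2\ge(1+\theta)D$ and $\chi_D^2\le(1-\theta)D$ has probability at most $e^{-\theta^2D/8}\le1/(2kS)$. We draw two conclusions.
\begin{itemize}
\item For $t=\one$, the pair is near with probability at least $1-1/S\ge1/2$. So $F(\one)\ge1/4$ by (I2).
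\item Fix a value of $J$. Let $t_i=\tilde c^2$ for $i\in J$, and let the other $t_i>0$ be arbitrary. Since $2\tilde c^2(1-\theta)D=c^2\ell^2$, the pair is far with probability at least $1-1/S$. Using (I3) on this event and (I1) otherwise gives $F(t)\le2T/S$.
\end{itemize}

Take $u,v$ from Lemma~\ref{lem:heat}. They do not depend on $J$ or $t$. Apply \eqref{eq:heat1} and minimize over the $t_i$ with $i\notin J$, using $\inf_{t_i>0}(t_iu_i^2+v_i^2/t_i)=2u_iv_i$. We obtain
\[\ln\frac S{8T}\le\sum_{i\in J}(\tilde cu_i-v_i/\tilde c)^2-\|u-v\|^2 .\]
Averaging over $J$ bounds the left side by $\eta\|\tilde cu-v/\tilde c\|^2-\|u-v\|^2$. Put $a=\|u-v\|$ and $b=\|u+v\|$. Since
\[\tilde cu-v/\tilde c=\frac{\tilde c+1/\tilde c}2(u-v)+\frac{\tilde c-1/\tilde c}2(u+v),\]
the triangle inequality gives $\ln(S/(8T))\le\eta\,G_{\tilde c}(a,b)-a^2$. Finally, $x\le\ln(4T)$ and $y\le\ln(4M)$. So \eqref{eq:heat2} shows that $(a,b)$ is feasible in the definition of $\Phi_{\eta,\tilde c}(\ln(4T),\ln(4M))$. \qed
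\end{proof}

It remains to construct patterns of small rate.

\begin{lemma}\label{lem:pattern}
\begin{enumerate}
\item[(i)] Let $0<j<k$ be integers. If some rational $w\in[\Gamma,1/k]$ satisfies $(1-j/k)w\le(1-\eps)\Gamma$, then there is a pattern of rate $j/k$.
\item[(ii)] If $\Gamma\le\min\{\eps,1-\eps\}/14$, then there is a pattern of rate $\eta$ for every $\eta>\eps$ close enough to $\eps$.
\item[(iii)] If $k_0=\min\{1/\eps,\ (1-\sqrt\Gamma)/\sqrt{\eps\Gamma}\}$ exceeds $1$, then there is a pattern of rate $1/(\lceil k_0\rceil-1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Take $k$ blocks with $p_i=1/k$ and $p_i'=w$. Let $J$ be a uniform $j$-subset.

(ii) Let $\nu=\min\{\eps,1-\eps\}$ and $n=\lfloor4/\nu\rfloor+1\le4.5/\nu$. Then $3n\Gamma<1$, and $4\le\eta n\le n-4$ for $\eta$ close to $\eps$. Choose $h$ with $4^{-h}<\eta-\eps$. On each level $l=0,\dots,h$ take $n$ blocks with $p_i=p_i'=m2^{-l}$. The total weight is $w=m^2n\sum_l4^{-l}$, and
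\[\Bigl(\sum_ip_i\Bigr)^2=nw\,\frac{(\sum_l2^{-l})^2}{\sum_l4^{-l}}\le3nw .\]
Choose a rational $m$ for which $w\ge\Gamma$ is so close to $\Gamma$ that $3nw\le1$ and $(1-\eta+4^{-h})w\le(1-\eps)\Gamma$.

We select $J$ level by level, carrying the rounding error forward. Start with $e_{-1}=0$. On level $l$, round $y_l=\eta n+4e_{l-1}$ at random to an adjacent integer $n_l$ with conditional mean $y_l$. Set $e_l=y_l-n_l$, and put a uniform $n_l$-subset of the level into $J$. We always have $|e_l|<1$, so $0\le n_l\le n$. Also $\E e_l=0$, so each block lies in $J$ with probability $\eta$. By telescoping, $J$ has weight
\[m^2\sum_l4^{-l}n_l=\eta w-m^24^{-h}e_h\ge(\eta-4^{-h})w .\]
The remaining weight is therefore at most $(1-\eps)\Gamma$.

(iii) Let $n=\lceil k_0\rceil-1<k_0$. Choose a rational $m>\sqrt{\eps\Gamma}$ with $nm^2<\Gamma$ and $nm<1-\sqrt\Gamma$. Then choose a rational $m_0>0$ with
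\[\Gamma-nm^2\le m_0^2\le(1-\eps)\Gamma-(n-1)m^2 .\]
Take $n$ blocks with $p_i=p_i'=m$ and one with $p_i=p_i'=m_0$. Since $m_0\le\sqrt\Gamma$, we have $m_0+nm\le1$. Let $J$ consist of one of the first $n$ blocks, chosen uniformly. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:lower}]
Parts (ii) and (i) of Lemma~\ref{lem:pattern}, the latter with $w=\Gamma$, give patterns whose rate $\eta$ is arbitrarily close or equal to $\eps$. Fix such a pattern and fix $\theta$. Lemma~\ref{lem:main} applies for all large $S$. Dividing by $\ln S$ and letting $S\to\infty$ gives $1\le\rho_q+\Phi_{\eta,\tilde c}(\rho_q,\rho_u)$. Now let $\theta\to0$ and $\eta\to\eps$. \qed
\end{proof}

\subsubsection{Larger $\Gamma$ and Zero Slack.}
Some restriction on $\Gamma$ is necessary in Theorem~\ref{th:lower}. If $\Gamma>4\eps$, then $\sqrt{\eps\Gamma}\kappa/2>\eps\kappa\ge\lambda-1$ by \eqref{eq:lambda}, so the star test beats \eqref{eq:trade}. The next theorem shows that the better of our two tests is close to optimal.

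\begin{theorem}\label{th:all}
Let $\Gamma,\eps\in(0,1/2)$, $c>1$ and $\sigma=\max\{\eps,\sqrt{\eps\Gamma}\}$. Then
\[\tfrac12\sigma\kappa\ \le\ 1/\rho^*-1\ \le\ 7\sigma\kappa .\]
For fixed $c$, we have $1-\rho^*\sim\sigma\kappa/2$ as $\Gamma,\eps\to0$.
\end{theorem}
\begin{proof}
The left inequality follows from Theorem~\ref{th:upper} and $\lambda-1\ge\eps\kappa/2$. As in the last proof, a pattern of rate $\eta$ gives $1/\rho^*\le\lambda(\eta,c)$. By \eqref{eq:lambda}, it suffices to find one with $\eta\le\min\{1/2,7\sigma\}$.

We have $\sigma\le1/k_0\le\sigma/(1-\sqrt\Gamma)\le3.5\sigma$. If $k_0>2$, Lemma~\ref{lem:pattern}(iii) gives $\eta\le\min\{1/2,2/k_0\}$. If $k_0\le2$, then $\sigma\ge1/7$. In that case Lemma~\ref{lem:pattern}(i), with $j=1$, $k=2$ and $w$ slightly above $\Gamma$, gives $\eta=1/2$.

As $\Gamma,\eps\to0$, the rate in Lemma~\ref{lem:pattern}(iii) is $(1+o(1))\sigma$. The last claim then follows from \eqref{eq:lambda}. \qed
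\end{proof}

Finally we consider the problem as it is posed in \cite{JNM}, where only the radius is approximate.

\begin{theorem}\label{th:zero}
Fix $\Gamma\in(0,1)$ and $c>1$, and require (I3) for every pair whose $\Gamma$-distance exceeds $c$. In dimension $\omega(\log S)$, every such index with $M\le S^{O(1)}$ has $T\ge S^{1-o(1)}$.
\end{theorem}
\begin{proof}
Such an index satisfies Definition~\ref{def:index} for every $\eps\in(0,1)$. As $\eps\to0$, the rate $\eta$ in Lemma~\ref{lem:pattern}(iii) tends to zero. By Cauchy--Schwarz, $\Phi_{\eta,\tilde c}(x,y)\le\eta\tilde c^2(x+y)$. So Lemma~\ref{lem:main} with $\theta=1/2$ gives $\ln S\le\ln(8T)+3\eta c^2\ln(16TM)$ for arbitrarily small fixed $\eta$ and all large $S$. \qed
\end{proof}

\section{Numerical Evaluation}
Table~\ref{tab} evaluates \eqref{eq:trade} at $\eps=0.2$. By Theorems~\ref{th:upper} and~\ref{th:lower}, its last three columns are the optimal exponents of bucket indexes for every rational $\Gamma\le0.2$. They are asymptotic worst-case values. We ran no experiments, and the factors hidden in $S^{o(1)}$, such as the number of templates, are very large.

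\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
$c$ & Points: $1/c^2$ & Objects: $\rho^*$ & $\rho_q$ at $\rho_u=0$ & $\rho_u$ at $\rho_q=0$\\\hline\hline
1.5 & 0.444 & 0.918 & 0.966 & 28.8\\\hline
2 & 0.250 & 0.764 & 0.899 & 8.89\\\hline
3 & 0.111 & 0.475 & 0.738 & 2.81\\\hline
4 & 0.063 & 0.295 & 0.587 & 1.42\\\hline
\end{tabular}
\caption{Optimal exponents for $\eps=0.2$ and rational $\Gamma\le0.2$}\label{tab}
\end{table}

\section{Conclusion}
For $\Gamma\le\min\{\eps,1-\eps\}/14$, inequality \eqref{eq:trade} describes exactly what data-independent bucket indexes can achieve under the $\Gamma$-distance in high dimension, and the answer does not depend on $\Gamma$. For $\eps<\Gamma<1/2$, the quantity $\sqrt{\eps\Gamma}$ takes the place of $\eps$ in $1/\rho^*-1$, up to a constant factor. Without slack, such indexes of polynomial size gain no polynomial factor over a linear scan. We have not determined the exact trade-off for the remaining values of $\Gamma$. Our lower bounds also say nothing about indexes that adapt to the database, which are known to be stronger for single points \cite{ALRW}.

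\end{document}
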